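# A short proof of the Cartis–Hauser complexity bound for a primal interior point method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cartis and Hauser bounded the iteration complexity of a primal short-step method for linear programming whose iterates lie in shrinking Euclidean balls around the central path. We give a short proof of their theorem. By completing a square in the Newton equation, we express the error after a step as an oblique projection of the weighted square of the error before it. This replaces the analysis of the reduced Jacobian, and the same projections supply the required bounds along the central path. We assume a constraint matrix of full row rank, strictly feasible primal and dual problems, and a starting point close to the path. The solution need not be unique or nondegenerate, and the radii may be $2n$ times larger than in the original theorem, where $n$ is the number of variables. The original iteration bound follows with its stated constant whenever the objective is not constant on the feasible set. Under the original hypotheses, this excludes only a feasible set consisting of one point, for which that bound can fail.

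## 1 Introduction

Cartis and Hauser [2] study primal path-following methods for linear programming (LP) through the vector field of their search directions. Their main result [2, Theorems 4.3 and 4.4] concerns the Newton field of the logarithmic barrier, for a strictly feasible primal-dual pair with a unique nondegenerate primal solution. It says that a fixed number of Newton steps for each value of the barrier parameter $\mu$ keeps the iterates within Euclidean distance $\mathcal O(\mu)$ of the central path, and it bounds the number of values of $\mu$ needed. Their proof passes to null-space coordinates, bounds the Jacobian of the reduced field, compares two condition numbers, integrates the Jacobian bound, and returns to the original variables. It also calls on a theorem about the limiting derivatives of the path [6] and on an estimate for basis matrices [11].

We show that none of these steps is needed. If $z$ is the barrier minimizer and $x^+$ is the Newton iterate from $x$, then

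$$x^+-z \quad\text{is an oblique projection of}\quad -\frac{(x-z)^2}{z},$$

with componentwise operations. The condition number $\bar\chi(A)$, in which the theorem is stated, bounds such projections by its very definition. Contraction in the Euclidean norm follows at once. The same bound, applied to the tangent of the path, controls the remaining constants.

The ingredients have precedents. The completed square is the classical error formula of Newton's iteration for a reciprocal. Roos and Vial [7] gave a short analysis of a primal method in which each step squares a proximity measure, and Ma, Végh and Vladu [4] use an exact squaring identity for complementarity problems. Those arguments measure a scaled residual, whereas the theorem of [2] concerns the Euclidean distance to $z$. We do not claim to improve their complexity bounds. The region of fast convergence of the Newton/log-barrier method is also studied in [12, 14]. The use of $\bar\chi(A)$ along the central path follows Vavasis and Ye [11]. Boundedness of the derivatives of the path is known [1, 3, 6], and our direct proof is in the spirit of the estimates for the affine-scaling direction in [15]. The induction over outer iterations is that of [2]. Our contribution is the proof obtained by combining the error identity with the projection bound; we know of no earlier alternative to the proof in [2].

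**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the maximum norm, and $e=(1,\dots,1)^\top$. Products, quotients and squares of vectors are componentwise, and $1/x:=e/x$. For a vector $d$ and a subspace $\mathcal V$, we set $d\mathcal V:=\{dv:v\in\mathcal V\}$. Superscripts $k$ and $l$ on iterates count iterations, and a dot denotes $\mathrm d/\mathrm d\mu$.

## 2 Preliminary results

Let $A\in\mathbb R^{m\times n}$, let $\mathcal L$ be its null space, and consider

$$\min\ c^\top x\quad\text{subject to}\quad Ax=b,\ x\ge0. \tag{P}$$

A vector $s\ge 0$ is *dual feasible* if $s-c\in\mathcal L^\perp$, the range of $A^\top$. Throughout, we assume the **IPM conditions**: $A$ has full row rank, and there are a feasible $x>0$ and a dual feasible $s>0$. We take three standard facts from the literature.

1. *Duality* [13]. There is a primal-dual feasible pair with $x^\top s=0$, and every such pair is optimal.

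2. *The central path* [5, 13]. For each $\mu>0$, the system
$$Ax=b,\qquad s-c\in\mathcal L^\perp,\qquad xs=\mu e,\qquad x,s>0 \tag{2.1}$$
has a unique solution $(x(\mu),s(\mu))$, which is continuously differentiable in $\mu$.

3. *The condition number* [8, 9]. The quantity
$$\bar\chi(A):=\sup\{\|A^\top(ADA^\top)^{-1}AD\| : D\text{ positive definite and diagonal}\}$$
is finite.

We abbreviate $\kappa:=1+\bar\chi(A)$. The following lemma restates the definition of $\bar\chi(A)$ in the form that we use.

**Lemma 2.1** *Let $\mathcal V$ be $\mathcal L$ or $\mathcal L^\perp$, and let $d>0$. If $g=p+q$ with $p\in\mathcal V$ and $q\in d\mathcal V^\perp$, then $\|p\|\le\kappa\|g\|$ and $\|q\|\le\kappa\|g\|$.*

**Proof.** Let $M:=A^\top(ADA^\top)^{-1}AD$. If $\mathcal V=\mathcal L$, then $D=\operatorname{diag}(d)$ gives $q=M^\top g$. If $\mathcal V=\mathcal L^\perp$, then $D=\operatorname{diag}(1/d)$ gives $p=Mg$. Thus one of $p,q$ has norm at most $\bar\chi(A)\|g\|$, and the triangle inequality bounds the other. $\square$

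## 3 The short-step primal algorithm

At a feasible $x>0$, the Newton step $n_\mu(x)$ for minimizing $c^\top x-\mu\sum_i\log x_i$ subject to $Ax=b$ is the unique solution of

$$n_\mu(x)\in\mathcal L,\qquad \frac{\mu\, n_\mu(x)}{x^2}+c-\frac{\mu}{x}\in\mathcal L^\perp. \tag{3.1}$$

The method of [2] is the following.

**Algorithm SSPN.** Choose $0<\epsilon<\mu^0$, a radius $\rho>0$, factors $\xi,\theta\in(0,1)$ and an integer $\hat l\ge1$. Start with $k=0$ and a feasible $x^0>0$ such that $\|x^0-x(\mu^0)\|\le\xi\rho\mu^0$.

*Step 1:* Terminate if $\mu^k\le\epsilon$.

*Step 2:* Set $\mu^{k+1}:=\theta\mu^k$. Obtain $x^{k+1}$ from $x^k$ by applying the map $x\mapsto x+n_{\mu^{k+1}}(x)$ exactly $\hat l$ times.

*Step 3:* Increase $k$ by one and return to Step 1. $\diamond$

Statements about $k\to\infty$ refer to the algorithm without its termination test.

### 3.1 Bounds along the central path

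The analysis involves two constants, $C>0$ and $\sigma>0$, such that

$$\|\dot x(\mu)\|\le C,\qquad \|\dot s(\mu)\|\le C,\qquad \|s(\mu)\|_\infty\le\sigma,\qquad 0<\mu\le\mu^0. \tag{3.2}$$

Here $C$ is the complexity measure of [2, Corollary 3.6]. The next lemma shows that $C$ exists and gives a value for $\sigma$.

**Lemma 3.1** *Let $(x^*,s^*)$ be a feasible pair with $(x^*)^\top s^*=0$, and let $\gamma$ be its smallest nonzero component. For all $\mu>0$,*

$$\|s(\mu)\|\le\kappa\|c\|+\mu\|\dot s(\mu)\|,\qquad \max\{\|\dot x(\mu)\|,\|\dot s(\mu)\|\}\le\kappa n^2/\gamma. \tag{3.3}$$

**Proof.** We omit the argument $\mu$. Differentiating (2.1) gives $\dot x\in\mathcal L$, $\dot s\in\mathcal L^\perp$ and $s\dot x+x\dot s=e$. Multiplying the last equation by $s$, we obtain

$$s=s^2\dot x+\mu\dot s. \tag{3.4}$$

Hence $c-s^2\dot x\in\mathcal L^\perp$, and Lemma 2.1 with $\mathcal V=\mathcal L^\perp$ gives $\|s^2\dot x\|\le\kappa\|c\|$. By (3.4), the first bound follows.

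Likewise $s^*-s^2\dot x\in\mathcal L^\perp$. Dividing by $s^2$ and applying Lemma 2.1 with $\mathcal V=\mathcal L$, we find $\|\dot x\|\le\kappa\|s^*/s^2\|$. Since $x-x^*\in\mathcal L$ and $s-s^*\in\mathcal L^\perp$, we have $x^\top s^*+s^\top x^*=n\mu$, that is,

$$\sum_i\frac{s_i^*}{s_i}+\sum_i\frac{x_i^*}{x_i}=n.$$

In particular $(x^*,s^*)\ne0$, so $\gamma$ is well defined, and

$$\Big\|\frac{s^*}{s^2}\Big\|\le\sum_i\frac{s_i^*}{s_i^2}\le\frac1\gamma\sum_i\Big(\frac{s_i^*}{s_i}\Big)^2\le\frac{n^2}{\gamma}.$$

Exchanging $x$ with $s$ and $\mathcal L$ with $\mathcal L^\perp$ gives the bound on $\dot s$. $\square$

Fix any $C$ as in (3.2). The path is $C$-Lipschitz in each of $x$ and $s$ on $(0,\mu^0]$, so it has a limit $(x^c,s^c)$ as $\mu\to0$, with

$$\|x(\mu)-x^c\|\le C\mu,\qquad\|s(\mu)-s^c\|\le C\mu,\qquad 0<\mu\le\mu^0. \tag{3.5}$$

By (2.1), this limit is feasible and complementary, and hence optimal. By (3.5) and (3.3) respectively, $\sigma$ may be taken to be either of

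$$\sigma_0:=C\mu^0+\|s^c\|_\infty,\qquad \sigma_1:=C\mu^0+\kappa\|c\|. \tag{3.6}$$

These are the numbers $1/\rho_0$ and $1/\rho_1$ of [2].

## 4 The Newton vector field of the logarithmic barrier

### 4.1 The inner iterations

The next lemma is the core of the proof.

**Lemma 4.1** *Let $\mu>0$ and $z:=x(\mu)$. For any feasible $x>0$, the point $x^+:=x+n_\mu(x)$ satisfies*

$$\|x^+-z\|\le\frac{\kappa\|s(\mu)\|_\infty}{\mu}\,\|x-z\|^2. \tag{4.1}$$

**Proof.** Since $c-\mu/z\in\mathcal L^\perp$, we may replace $c$ by $\mu/z$ in (3.1). Multiplying by $x^2/\mu$ and completing the square gives

$$n_\mu(x)-x+\frac{x^2}{z}\;=\;(x^+-z)+\frac{(x-z)^2}{z}\;\in\;x^2\mathcal L^\perp. \tag{4.2}$$

As $x^+-z\in\mathcal L$, Lemma 2.1 with $g=-(x-z)^2/z$ yields $\|x^+-z\|\le\kappa\|(x-z)^2/z\|$. Finally, $1/z=s(\mu)/\mu$, and $\|v^2\|\le\|v\|^2$ for every vector $v$. $\square$

Define the neighbourhoods

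$$\mathcal B_\mu:=\{x: Ax=b,\ \|x-x(\mu)\|\le\rho\mu\}.$$

**Corollary 4.2** *Let $0<\mu\le\mu^0$ and $\beta:=\kappa\sigma\rho<1$. Every point of $\mathcal B_\mu$ is positive. The Newton iterates $x^l$ started at any point of $\mathcal B_\mu$ remain there and satisfy*

$$\|x^l-x(\mu)\|\le\beta^l\rho\mu,\qquad\|n_\mu(x^l)\|\le(1+\beta)\beta^l\rho\mu,\qquad l\ge0. \tag{4.3}$$

**Proof.** If $x\in\mathcal B_\mu$, then $x_i\ge x_i(\mu)-\rho\mu\ge(1/\sigma-\rho)\mu>0$. By (4.1), $\|x^+-x(\mu)\|\le\beta\|x-x(\mu)\|$, and $Ax^+=b$. Induction gives the first bound in (4.3). The second follows from $n_\mu(x^l)=x^{l+1}-x^l$. $\square$

### 4.2 The outer iteration complexity of Algorithm SSPN

**Theorem 4.3** *Let (P) satisfy the IPM conditions, and let $C$ and $\sigma$ satisfy (3.2). Apply Algorithm SSPN with*

$$\beta:=\kappa\sigma\rho<1,\qquad \beta^{\hat l}\le\xi,\qquad \theta_0:=\frac{\xi\rho+C}{\rho+C}\le\theta<1.$$

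*Then all inner and outer iterates are feasible and positive, and*

$$\|x^k-x(\mu^k)\|\le\xi\rho\mu^k,\qquad\|x^k-x^c\|\le(\xi\rho+C)\mu^k,\qquad k\ge0. \tag{4.4}$$

*In particular, $\mu^k\to0$ and $x^k$ converges to the solution $x^c$ of (P). If $\theta=\theta_0$, the number of outer iterations is at most*

$$\left\lceil\frac{1+C/\rho}{1-\xi}\,\log\frac{\mu^0}{\epsilon}\right\rceil. \tag{4.5}$$

**Proof.** Suppose that $x^k$ is feasible and satisfies the first bound in (4.4), as $x^0$ does. Then

$$\|x^k-x(\mu^{k+1})\|\le\big[\xi\rho+C(1-\theta)\big]\mu^k\le\rho\theta\mu^k=\rho\mu^{k+1},$$

where the second inequality is equivalent to $\theta\ge\theta_0$. Thus $x^k\in\mathcal B_{\mu^{k+1}}$. By Corollary 4.2, the inner iterates are feasible and positive, and

$$\|x^{k+1}-x(\mu^{k+1})\|\le\beta^{\hat l}\rho\mu^{k+1}\le\xi\rho\mu^{k+1}.$$

This completes the induction. The second bound in (4.4) follows from (3.5). If $\theta=\theta_0$, then $\mu^k\le\mu^0\exp(-k(1-\theta_0))$ and $1-\theta_0=(1-\xi)/(1+C/\rho)$, which gives (4.5). $\square$

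It remains to insert the parameter values of [2, Theorems 4.3 and 4.4].

**Corollary 4.4** *Let (P) satisfy the IPM conditions, let $C$ satisfy (3.2), and for $\tilde\beta\in(0,1)$ set*

$$\rho:=\frac{\tilde\beta}{2n\kappa\sigma_1},\qquad\hat l:=\left\lceil\frac{\log(\xi n^{-1/2})}{\log\tilde\beta}\right\rceil.$$

*Then Corollary 4.2 and Theorem 4.3 apply with $\beta=\tilde\beta/(2n)$, for every $\theta\in[\theta_0,1)$. If $\theta=\theta_0$ and $c^\top x$ is not constant on the feasible set, the number of outer iterations is at most*

$$\left\lceil\frac{6n(1+\bar\chi(A))\,C\max\{C\mu^0,(1+\bar\chi(A))\|c\|\}}{\tilde\beta(1-\xi)}\,\log\frac{\mu^0}{\epsilon}\right\rceil. \tag{4.6}$$

**Proof.** Take $\sigma=\sigma_1$. Then $\beta=\tilde\beta/(2n)$ and $\beta^{\hat l}\le\tilde\beta^{\hat l}\le\xi$, which proves the first claim.

If the objective is not constant, then $c\notin\mathcal L^\perp$, so $s^c\ne0$, and $x_i^c=0$ for some $i$. By (3.5), $\mu=x_i(\mu)s_i(\mu)\le C\mu\sigma_1$ for $\mu\le\mu^0$. Hence $C\sigma_1\ge1$, and

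$$1+\frac C\rho\le C\sigma_1+\frac{2n\kappa C\sigma_1}{\tilde\beta}\le\frac{3n\kappa C\sigma_1}{\tilde\beta}.$$

Now use $\sigma_1\le2\max\{C\mu^0,\kappa\|c\|\}$ in (4.5). $\square$

The bound (4.6) is (4.68) of [2], where (P) is assumed to have a unique nondegenerate solution. If $m<n$, the feasible set has more than one point, so uniqueness implies that the objective is not constant. Corollary 4.4 therefore contains that result.

If $m=n$, the feasible set is a single point. All the other conclusions, including (4.5), still hold, but (4.6) can be false. For example, take $A=1$, $b=100$, $c=0$, $\mu^0=1$, $C=1/100$ and $\xi=\tilde\beta=\epsilon=1/2$. Then (4.6) equals $1$, whereas $\mu^1=\theta_0>\epsilon$. The statement in [2] must thus be read with $m<n$.

Theorem 4.3 also permits the larger radius $\rho=\beta/(\kappa\sigma_1)$ for any $\beta\in(0,1)$, with $\hat l=\lceil\log\xi/\log\beta\rceil$. For a nonconstant objective, $1+C/\rho\le2\kappa C\sigma_1/\beta$. The factor $6n/\tilde\beta$ in (4.6) then becomes $4/\beta$, although $C$ and $\bar\chi(A)$ may themselves grow with $n$.

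### 4.3 On the stiffness of the Newton vector field

The proof above is complete without any estimate of a Jacobian. Since the nonstiffness bound [2, Theorem 4.1] has its own interest, we note that the argument of [2] for it also shortens when Lemma 2.1 replaces the change of variables.

**Proposition 4.5** *For $\mu>0$, any feasible $x>0$ and any $h\in\mathcal L$,*

$$\|Dn_\mu(x)h+h\|\le\frac{2\kappa\|s(\mu)\|_\infty}{\mu}\,\|x-x(\mu)\|\,\|h\|.$$

**Proof.** Let $z:=x(\mu)$ and $w:=n_\mu(x)/x$. Differentiating (3.1) along $h$ shows that

$$Dn_\mu(x)h+h\in\mathcal L,\qquad Dn_\mu(x)h+h-2wh\in x^2\mathcal L^\perp.$$

By Lemma 2.1, $\|Dn_\mu(x)h+h\|\le2\kappa\|w\|\,\|h\|$. Dividing (4.2) by $x$ gives $w+(x-z)/z\in x\mathcal L^\perp$, and this subspace is orthogonal to $w$ because $xw\in\mathcal L$. Hence $\|w\|\le\|(x-z)/z\|\le\|s(\mu)\|_\infty\|x-z\|/\mu$. $\square$

For $\mu\le\mu^0$, $\rho\sigma_0<1$ and $x\in\mathcal B_\mu$, the restriction of $Dn_\mu(x)+I$ to $\mathcal L$ thus has norm at most $2\kappa\sigma_0\rho$. This is the bound (4.47) of [2] without its factor $\sqrt n$.

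## 5 Conclusions

The complexity theorem of Cartis and Hauser follows from two identities: (4.2) for the Newton error and (3.4) for the tangent of the central path. Each is estimated directly from the definition of $\bar\chi(A)$. Under the IPM conditions, and from a starting point near the path, this gives the bound (4.5) in larger neighbourhoods and without uniqueness or nondegeneracy of the solution. As in [2], the bound depends on condition measures of the data and is not a polynomial bound in the input size.
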